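\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\SUSP}{\ensuremath{\mathrm{SUSP}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dir}{\mathrm{dir}}

\title{Verifying Strong Uniquely Solvable Puzzles is coNP-Complete
  Arbitrarily Close to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verifying SUSPs is coNP-Complete Close to Capacity}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Large strong uniquely solvable puzzles (SUSPs) give fast matrix
multiplication algorithms in the Cohn-Umans framework. Anderson, Ji
and Xu, and later Anderson and Le, asked whether recognizing SUSPs is
\coNP-complete. We prove that it is. It remains so for puzzles with
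$k$ columns and $s \ge c^k$ rows, for every fixed rational $c>1$ below
the SUSP capacity $C$. Assuming the Exponential Time Hypothesis, these
puzzles take time $2^{\Theta(s)}$ to verify, and $C$ is exactly the
infimum of the $c$ for which all puzzles can be verified in time
$O(2^{c^k})$. The proofs rest on a universality theorem: every
sufficiently large tripartite hypergraph of bounded degree with a
given perfect matching has a linear-size subdivision that is the
hypergraph of such a puzzle. We also show that $C \le (3/2)^{4/3}$, so
the formula of Cohn, Kleinberg, Szegedy and Umans cannot turn SUSPs
into a bound on $\omega$ below $2.309$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The exponent $\omega$ of matrix multiplication is the infimum of the
numbers $\tau$ such that two $n$-by-$n$ matrices can be multiplied
with $O(n^\tau)$ field operations. Strassen proved $\omega<2.81$
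\cite{str69}, and Coppersmith and Winograd proved $\omega<2.376$
\cite{cw90}. Refinements of their method reach $\omega<2.3712$
\cite{dek26}, and a recent preprint obtains $\omega\le 9/4$ by a
different route \cite{oai26,abz26}.

The group-theoretic framework of Cohn and Umans \cite{cu03,cksu05}
derives bounds on $\omega$ from combinatorial objects. An
\emph{$(s,k)$-puzzle} is a set of $s$ words of length $k$ over
$\{1,2,3\}$, and its \emph{capacity} is $s^{1/k}$. The useful puzzles
are the \emph{strong uniquely solvable puzzles (SUSPs)}, defined in
Section~\ref{sec:prelim}. The best bound on $\omega$ that they give is
governed by the \emph{SUSP capacity} $C$, the limit superior of the
largest capacity of an SUSP as $k$ grows. The value of $C$ is unknown.

Anderson, Ji and Xu began a computer search for large SUSPs
\cite{ajx20,ajx23}. The search has to verify its candidates, and for
this they showed that $P$ is an SUSP exactly when a tripartite
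hypergraph $H_P$ has only one perfect matching. The resulting
algorithms take exponential time. Anderson and Le then introduced
\emph{simplifiable} SUSPs, a subclass that can be recognized in
polynomial time \cite{al23}.

Both \cite{ajx23} and \cite{al23} leave open whether verifying general
SUSPs is \coNP-complete. The obstacle is that $H_P$ is far from an
arbitrary hypergraph. A typical column deletes a constant fraction of
all possible edges, and it was not known which hypergraphs can remain.
Hardness alone would also leave the search with some hope, since the
search only needs puzzles of nearly optimal capacity. These have so
few columns that one might expect them to be highly structured and
easy to verify.

\subsection{Our Contributions}

We show that the hypergraphs of puzzles of nearly optimal capacity
include, up to subdivision, all large bounded-degree instances of the
matching problem. We call a tripartite hypergraph $H\subseteq U^3$ a
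\emph{3D graph}, and call it \emph{reflexive} if it contains $(u,u,u)$
for every $u\in U$. Any 3D graph with a given perfect matching becomes
reflexive after renaming its vertices. A \emph{subdivision} replaces
edges by small gadgets that preserve the number of perfect matchings
(Definition~\ref{def:subdivision}).

\begin{restatable}{theorem}{thmrealize}
\label{thm:realize}
Fix $1<c<C$ and an integer $\Delta\ge2$. There are a constant $n_0$
and a deterministic polynomial-time algorithm that does the following.
Given a reflexive 3D graph $H$ of degree at most $\Delta$ over a
domain of size $n\ge n_0$, it outputs an $(s,k)$-puzzle $P$ such that
$s=O(n)$, $s\ge c^k$, and $H_P$ is isomorphic to a subdivision of $H$.
\end{restatable}

The proof does not need the value of $C$ or any description of the
puzzles that approach it. It uses one fixed puzzle of capacity above
$c$ as a black box.

Theorem~\ref{thm:realize} determines the complexity of verification on
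both sides of $C$. Let $\SUSP_c$ be the set of SUSPs of capacity at
least $c$, and let ETH denote the Exponential Time Hypothesis.

\begin{restatable}{theorem}{thmhard}
\label{thm:hard}
Deciding whether a puzzle is an SUSP is \coNP-complete. Moreover, let
$c>1$ be a fixed rational number.
\begin{enumerate}
\item[(i)] If $c<C$, then $\SUSP_c$ is \coNP-complete. Assuming ETH,
  there is a $\delta>0$ such that $\SUSP_c$ cannot be decided in time
  $2^{\delta s}\,\poly(s,k)$.
\item[(ii)] If $c>C$, then $\SUSP_c$ is finite.
\end{enumerate}
\end{restatable}

Part (ii) is immediate from the definition of $C$, and shows that the
range in (i) is sharp except possibly at its endpoint. By (i), the
$2^{O(s)}\poly(s,k)$-time algorithm of \cite{ajx23} is optimal under
ETH, up to the constant in the exponent. Also, unless $\NP=\coNP$, no
class of SUSPs with short, efficiently checkable certificates contains
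all of $\SUSP_c$ for any $c<C$. This applies to every polynomial-time
strengthening of simplification. When time is measured by the width,
we get a computational characterization of the SUSP capacity.

\begin{restatable}{corollary}{corwidth}
\label{cor:width}
Assume ETH. Then $C$ is the infimum of the numbers $c>1$ for which one
can decide in time $O(2^{c^k})$ whether a puzzle of width $k$ is an
SUSP.
\end{restatable}

Finally, we bound the location of this threshold. It is noted in
\cite{ajx23,al23} that SUSPs cannot reach $\omega=2+\epsilon$ for some
$\epsilon>0$, and that the authors knew of no concrete value. We
obtain $\epsilon=0.309$.

\begin{restatable}{theorem}{thmupper}
\label{thm:upper}
The SUSP capacity satisfies $C\le(3/2)^{4/3}<1.7171$. Consequently,
every upper bound on $\omega$ given by \cite[Corollary~3.6]{cksu05} or
\cite[Theorem~2]{al23} is larger than $2.309$.
\end{restatable}

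The constants in Theorem~\ref{thm:realize} are large, so our hardness
results are asymptotic and say nothing about the widths $k\le12$
searched so far. Theorem~\ref{thm:upper} falls short of deciding
whether SUSPs can match the Coppersmith-Winograd bound, which would
take a capacity of about $1.668$.

\subsection{Related Work}

To our knowledge, no hardness result for SUSP verification was known.
For unrestricted 3D graphs, the hardness of finding a second perfect
matching belongs to the theory of ``another solution'' problems
\cite{un96,ys03}. We include a short proof because we need linear size
and bounded degree. The new step is to realize such graphs by puzzles.
It uses two standard tools, which we also prove: the routing argument
for rearrangeable networks \cite{ben65}, and the greedy construction
of universal sets \cite{ks73,nss95}.

Cohn et al.\ proved $2^{2/3}\le C\le 3/2^{2/3}$ and conjectured that
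the upper bound is tight \cite{cksu05}. Alon, Shpilka and Umans showed
that SUSPs of capacity $c$ give tricolored sum-free sets of size
$(2^{2/3}c-o(1))^k$ in $\mathbb{Z}_3^k$ \cite{asu13}. Blasiak et
al.\ \cite{bccgnsu17} bounded the size of such sets by the method of
\cite{clp17,eg17}, which refuted the conjecture. Combining these two
results gives $C<1.7357$, and already keeps the formula of
\cite{cksu05} above $9/4$. Theorem~\ref{thm:upper} follows the same
argument. Its improvement comes from replacing $\mathbb{Z}_3$ by
$\mathbb{Z}_2^2$.

\subsection{Organization}

Section~\ref{sec:prelim} collects the facts we use about puzzles and
matchings. Section~\ref{sec:columns} introduces subdivisions and
constructs puzzle columns that cut them out exactly.
Section~\ref{sec:capacity} reduces the number of columns and proves
Theorem~\ref{thm:realize}. Section~\ref{sec:hardness} derives the
hardness results, together with two unconditional limits on existing
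verification methods. Section~\ref{sec:upper} proves
Theorem~\ref{thm:upper}, and Section~\ref{sec:conclusion} lists open
problems.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Arithmetic on elements of $[3]$ is
modulo $3$. An \emph{$(s,k)$-puzzle} is a set $P\subseteq[3]^k$ of
\emph{size} $s$ and \emph{width} $k\ge1$. Its elements are called
\emph{rows}.

We will build puzzles one column at a time, so we phrase the
definitions of \cite{cksu05} in terms of columns. A \emph{column} over
a set $U$ is a map $\chi:U\to[3]$, and $\chi(u)$ is the \emph{color}
of $u$. The \emph{load} of a triple $t=(t_1,t_2,t_3)\in U^3$ under
$\chi$ is the number of $i\in[3]$ with $\chi(t_i)=i$. We say that
$\chi$ \emph{kills} $t$ if the load is exactly two. A \emph{loop} is a
triple $(u,u,u)$. A loop always has load one.

\begin{definition}[SUSP, local SUSP]
\label{def:susp}
A puzzle $P$ is an \emph{SUSP} if, whenever $\pi_1,\pi_2,\pi_3$ are
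permutations of $P$ that are not all equal, some column of $P$ kills
$(\pi_1(r),\pi_2(r),\pi_3(r))$ for some $r\in P$. It is a \emph{local
SUSP} if every triple in $P^3$ other than a loop is killed by some
column of $P$.
\end{definition}

Local SUSPs are SUSPs. They are closed under taking subsets. They are
also closed under Cartesian products, because a triple that is not a
loop fails to be a loop in some factor.

\subsection{Capacity and the Exponent}

Let $s_{\max}(k)$ be the largest size of an SUSP of width $k$, so that
$C=\limsup_k s_{\max}(k)^{1/k}$.

\begin{proposition}[{\cite[Propositions 3.8 and 6.3]{cksu05}}]
\label{prop:local}
We have $C\ge2^{2/3}$. Every $(s,k)$-SUSP yields a local
$(s!,sk)$-SUSP, and for every $c<C$ there is a local SUSP of capacity
greater than $c$.
\end{proposition}

Define the decreasing function
\[
W(c)=\min_{m\in\mathbb{N},\,m\ge3}\ \frac{3(\log m-\log c)}{\log(m-1)}.
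\]
By \cite[Corollary~3.6]{cksu05}, an infinite family of SUSPs of
capacity $c$ gives $\omega\le W(c)$, and a single $(s,k)$-SUSP gives
$\omega\le W((s!)^{1/(sk)})$. By \cite[Theorem~2]{al23}, a
simplifiable $(s,k)$-SUSP gives $\omega\le W(s^{1/k})$, because all of
its powers are SUSPs. In each case the argument of $W$ is the capacity
of an infinite family of SUSPs, so each bound is at least $W(C)$.

\subsection{3D Graphs and Verification}

A \emph{3D graph} $H$ over a domain $U$ is a set of \emph{edges}
$E(H)\subseteq U^3$. Its \emph{vertices} are the pairs
$(u,i)\in U\times[3]$, and an edge $t$ covers the three vertices
$(t_i,i)$. The \emph{degree} of a vertex is the number of edges that
cover it, and the degree of $H$ is the largest degree of a vertex. A
\emph{matching} always means a perfect matching, that is, a set of
edges covering each vertex exactly once. The graph is \emph{reflexive}
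if it contains every loop. The loops then form the \emph{trivial}
matching. Edges other than loops are called \emph{proper}.

For a puzzle $P$, let $H_P$ be the reflexive 3D graph over $P$ whose
edges are the triples that no column of $P$ kills.

\begin{lemma}[{\cite[Sections 3.2 and 3.3]{ajx23}}]
\label{lem:ajx}
An $(s,k)$-puzzle $P$ is an SUSP if and only if the trivial matching
is the only matching of $H_P$. Deciding this is in \coNP, and it can
be done in time $4^s\,\poly(s,k)$.
\end{lemma}

All algorithms and reductions below are deterministic. By the
sparsification lemma \cite{ipz01}, ETH is equivalent to the existence
of a $\gamma>0$ such that satisfiability of 3-CNF formulas with $\mu$
clauses cannot be decided in time $O(2^{\gamma\mu})$.

\section{From 3D Graphs to Puzzles}
\label{sec:columns}

Call a column \emph{legal} for a 3D graph if it kills none of the
edges. To realize the graph by a puzzle, we need legal columns that
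together kill every non-edge. In general they do not exist, because
each edge constrains the colors of its entries and these constraints
propagate. We therefore replace each proper edge by a gadget that
behaves like the edge in a matching but puts no constraint on the
colors of the original elements.

\subsection{Subdividing 3D Graphs}

\begin{definition}[Subdivision]
\label{def:subdivision}
Let $e=(u_1,u_2,u_3)$ be a proper edge of a reflexive 3D graph.
\begin{itemize}
\item To \emph{stretch} $e$ in coordinate $i$, add a new element $r$
  and its loop, and change the $i$-th entry of $e$ to $r$. Then add
  the \emph{link} that has $u_i$ in coordinate $i$ and $r$ in the
  other two coordinates. For $i=1$ this replaces $e$ by $(r,u_2,u_3)$
  and $(u_1,r,r)$.
\item To \emph{split} $e$, add two new elements $g,h$ and their loops,
  and replace $e$ by
  \[
  e^1=(u_1,g,h),\qquad e^2=(h,u_2,g),\qquad e^3=(g,h,u_3).
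  \]
\end{itemize}
A \emph{subdivision} is the result of a sequence of these operations.
\end{definition}

Both operations preserve the degrees of the old vertices, and every
new vertex has degree two.

\begin{lemma}
\label{lem:subdivision}
The matchings of a reflexive 3D graph are in bijection with those of
any subdivision. The trivial matchings correspond to each other. If
the set of all proper edges is a matching, then it corresponds to the
set of all proper edges of the subdivision.
\end{lemma}

\begin{proof}
Consider one operation on an edge $e$, and call the two or three edges
that replace $e$ its parts. Each new vertex is covered by its loop and
by exactly one part, and each part meets each new loop. A matching
that contains a part therefore contains no new loop, and so it
contains every part. A matching that contains no part contains every
new loop. Together the parts cover the new vertices and the vertices
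of $e$, each once. Hence matchings of the first kind correspond to old
matchings that contain $e$, and those of the second kind to old
matchings that avoid $e$. \qed
\end{proof}

\subsection{Legal Columns}

Let $G$ be a reflexive 3D graph over $V$, and let $G^*$ be obtained by
splitting every proper edge of $G$ once. We call the elements of $V$
\emph{base elements} and the proper edges of $G$ \emph{gadgets}. A
gadget $e=(u_1,u_2,u_3)$ has two \emph{inner elements} $g$ and $h$ in
$G^*$. The edge $e^i$ has $u_i$ in coordinate $i$, $g$ in coordinate
$i+1$, and $h$ in coordinate $i+2$.

We say that a column $\chi$ puts $e$ in \emph{state} $(i,j)$ if
$\chi(g)=i+1$ and $\chi(h)=j+2$. In this state $g$ adds one to the
load of $e^i$, $h$ adds one to the load of $e^j$, and they make no
other contribution to the loads of $e^1,e^2,e^3$. So none of these
three edges is killed if and only if
\begin{equation}
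\label{eq:allowed}
\bigl(i=j,\ \chi(u_i)=i\bigr)\quad\text{or}\quad
\bigl(i\ne j,\ \chi(u_i)\ne i,\ \chi(u_j)\ne j\bigr).
\end{equation}
We call such a state \emph{allowed}. A column is legal for $G^*$
exactly when every gadget is in an allowed state. Once $V$ is colored,
the states of different gadgets can be chosen independently. In the
first case of \eqref{eq:allowed} an edge has load three, so the gadget
relies on the fact that only a load of exactly two kills.

\begin{lemma}
\label{lem:extend}
Every coloring of $V$ extends to a legal column for $G^*$. If the base
elements of a gadget all have color $l$, then the allowed values of
$(\chi(g),\chi(h))$ are $(l,l)$, $(l+1,l+2)$ and $(l+2,l+1)$. In
particular, the color of either one of $g,h$ can then be prescribed.
\end{lemma}

\begin{proof}
If $\chi(u_i)=i$ for some $i$, the state $(i,i)$ is allowed. Otherwise
$(1,2)$ is allowed. If $u_1,u_2,u_3$ all have color $l$, the allowed
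states are $(l+2,l+1)$, $(l,l)$ and $(l+1,l+2)$, which give the listed
colors. \qed
\end{proof}

The next lemma shows that the legal columns determine $G^*$ exactly.

\begin{lemma}
\label{lem:kill}
Every non-edge $t$ of $G^*$ is killed by a column that is legal for
$G^*$.
\end{lemma}

\begin{proof}
\emph{Case 1: $t$ does not contain both inner elements of any gadget.}
We group the entries of $t$ into classes. If they are all base
elements, each distinct element is a class. Otherwise the base
entries, if any, form one class, and each distinct inner entry is a
class. By Lemma~\ref{lem:extend}, any assignment of colors to the
classes extends to a legal column. In the second situation we do this
by giving all of $V$ a single color.

Since $t$ is not a loop, there are at least two classes, so one class
occupies exactly one coordinate $l$. Give this class color $l$, and
give the other classes color $l+1$. Exactly the coordinates $l$ and
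$l+1$ contribute to the load, so $t$ is killed.

\smallskip
\emph{Case 2: $t$ contains both inner elements $g,h$ of a gadget
$e=(u_1,u_2,u_3)$.} Choose $i,j$ with $t_{i+1}=g$ and $t_{j+2}=h$. Let
$l$ be the remaining coordinate and let $w=t_l$. Since $i+1\ne j+2$,
either $j=i$ and $l=i$, or $j=i+1$ and $l=i+2$. Any column that puts
$e$ in state $(i,j)$ and has $\chi(w)\ne l$ kills $t$.

Suppose that $w$ is an inner element. Give all of $V$ color $l$. The
state $(i,j)$ is $(l,l)$ or $(l+1,l+2)$, so it is allowed. If
$w\in\{g,h\}$, then this state gives $w$ the color $i+1$ or $j+2$, and
neither equals $l$. If $w$ belongs to another gadget,
Lemma~\ref{lem:extend} lets us choose $\chi(w)\ne l$.

Suppose that $w$ is a base element and $j=i$. Then $w\ne u_i$, since
otherwise $t$ would be the edge $e^i$. Choose $\chi(u_i)=i$ and
$\chi(w)\ne i$. The state $(i,i)$ is allowed.

Finally, suppose that $w$ is a base element and $j=i+1$. It suffices
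to arrange that $\chi(u_i)\ne i$, $\chi(u_{i+1})\ne i+1$ and
$\chi(w)\ne i+2$. This is possible unless $u_i=u_{i+1}=w$. In that
event $u_{i+2}\ne w$, because $e$ is proper, and we use a different
state. Choose $\chi(w)=i+2$ and $\chi(u_{i+2})\ne i+2$. The state
$(i,i+2)$ is then allowed, and it gives both $g$ and $h$ the color
$i+1$. Now $t_{i+1}=g$ and $t_{i+2}=w$ contribute to the load of $t$,
while $t_i=h$ does not. So $t$ is killed.

In each subcase we color the remaining base elements arbitrarily and
put the remaining gadgets in allowed states. \qed
\end{proof}

\subsection{Using Few Columns}

Whether a legal column kills a given triple depends on only a bounded
number of choices. An \emph{object} is a base element or a gadget. The
\emph{support} $\supp(t)$ of a triple $t$ consists of its base
entries, the gadgets of its inner entries, and the base elements of
those gadgets. It contains at most $12$ objects. Let
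$K=13\cdot9^{12}$.

\begin{lemma}
\label{lem:few}
Suppose that each object has a label in $[N]$. In time
$\poly(N,|E(G)|)$ one can find at most $K\ln(9N)$ legal columns for
$G^*$ that kill every non-edge $t$ for which the objects in $\supp(t)$
have distinct labels.
\end{lemma}

\begin{proof}
Suppose that each object is given a \emph{seed} in $[3]^2$. Color each
base element by the first entry of its seed. Put each gadget in the
state named by its seed if that state is allowed, and in the
lexicographically first allowed state otherwise. The result is a legal
column, and every legal column arises in this way. The load of $t$
depends only on the seeds of the objects in $\supp(t)$. By
Lemma~\ref{lem:kill}, each non-edge $t$ is killed by some choice of
these seeds.

A \emph{request} is a map from a nonempty set of at most $12$ labels
to $[3]^2$. There are at most $(9N)^{12}$ requests. A uniformly random
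map $\phi:[N]\to[3]^2$ extends a given request with probability at
least $p=9^{-12}$. By the method of conditional expectations, we can
find in time $\poly(N)$ a map $\phi$ that extends at least a fraction
$p$ of any given set of requests. Repeat this on the requests not yet
extended. After $r$ rounds at most $(9N)^{12}e^{-pr}$ remain, so the
process ends within $12\ln(9N)/p+1\le K\ln(9N)$ rounds.

For each map $\phi$ found, form the column in which every object with
label $x$ has seed $\phi(x)$. If the labels on $\supp(t)$ are
distinct, the seeds that kill $t$ define a request. One of the maps
extends this request, and its column kills $t$. \qed
\end{proof}

Giving all objects different labels already realizes $G^*$ with
logarithmic width, whatever the degree of $G$. The capacity of the
resulting puzzle is only guaranteed to be slightly larger than one.

\section{Realizing 3D Graphs Close to Capacity}
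\label{sec:capacity}

To raise the capacity, we let a good local SUSP $Q$ kill almost all
non-edges. Each base element receives an address in $Q^d$, and its row
begins with the $d$ blocks of that address. We first stretch the edges
so that the addresses within each gadget differ in only one block. The
inner elements can then follow the address in the other $d-1$ blocks.
A triple that survives has its support in a small part of $Q^d$, and
this lets us apply Lemma~\ref{lem:few} with $O(n^{3/d})$ labels.

\subsection{Routing the Edges}

We use K\H{o}nig's theorem that the edges of a bipartite multigraph of
maximum degree at most $D$ can be partitioned, in polynomial time,
into $D$ sets of pairwise disjoint edges.

\begin{lemma}
\label{lem:route}
Let $Q$ be a finite set and fix $d\ge1$. Consider a list of pairs
$(x,y)\in Q^d\times Q^d$ in which each point occurs at most $D$ times
as $x$ and at most $D$ times as $y$. In polynomial time one can choose
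for each pair a walk $x=x_0,x_1,\dots,x_{2d-1}=y$ such that
consecutive points differ in at most one position, and each point
occurs at most $2dD$ times in all the walks together.
\end{lemma}

\begin{proof}
By K\H{o}nig's theorem it suffices to treat $D=1$. We show by
induction on $d$ that the walks can be chosen to occupy distinct
points at each of the $2d$ times. For $d=1$, move directly from $x$ to
$y$.

For $d>1$, let $x'$ denote $x$ without its last position. The pairs
$(x',y')$ form a bipartite multigraph of maximum degree at most $|Q|$.
Partition its edges into sets of disjoint edges indexed by $z\in Q$. A
pair in the set with index $z$ first moves from $x$ to $(x',z)$. It
then moves to $(y',z)$ inside $Q^{d-1}\times\{z\}$, using the
induction hypothesis for that set, and finally moves to $y$. At the
intermediate times, walks from different sets differ in their last
position, and walks from the same set are apart by induction. \qed
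\end{proof}

\begin{lemma}
\label{lem:layout}
Fix $d\ge1$ and $\Delta\ge2$, and let $B=1+4d\Delta$. Let $H$ be a
reflexive 3D graph of degree at most $\Delta$ over a domain of size
$n\le|Q|^d$. In polynomial time one can find a subdivision $G$ of $H$,
with domain $V$ and degree at most $\Delta$, and an address map
$a:V\to Q^d$ such that
\begin{enumerate}
\item[(i)] $|V|\le Bn$, and each point of $Q^d$ is the address of at
  most $B$ elements;
\item[(ii)] for each proper edge $e$ of $G$ there is a position
  $\dir(e)\in[d]$ outside which the addresses of the entries of $e$
  agree.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the elements of the domain of $H$ distinct addresses. For each
proper edge $(u_1,u_2,u_3)$ of $H$, list the pairs $(a(u_2),a(u_1))$
and $(a(u_3),a(u_1))$. Apply Lemma~\ref{lem:route} with $D=2\Delta$.
For $i=2,3$, stretch the edge $2d-1$ times in coordinate $i$, and give
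the new elements the addresses $x_1,\dots,x_{2d-1}$ of the walk from
$a(u_i)$ to $a(u_1)$, in order.

Each link involves two elements whose addresses are consecutive on a
walk. All three entries of the fully stretched edge have address
$a(u_1)$. This proves (ii). There are at most $2\Delta n$ walks, each
adds fewer than $2d$ elements, and each point occurs at most
$4d\Delta$ times on them. This proves (i). \qed
\end{proof}

\subsection{Assembling the Puzzle}

We can now prove the universality theorem.

\thmrealize*

\begin{proof}
By Proposition~\ref{prop:local} there is a local SUSP $Q_0$ of
capacity $c_0>c$. Choose an integer $d\ge3$ with
\begin{equation}
\label{eq:d}
\frac1{\ln c_0}+\frac{3K}{d}<\frac1{\ln c}.
\end{equation}
The puzzle $Q_0$ and the number $d$ are built into the algorithm.
Given $H$, let $Q$ be the smallest positive power of $Q_0$ whose size
$q$ satisfies $q^d\ge n$. Then $Q$ is a local SUSP of width
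$\ln q/\ln c_0$, and $q\le|Q_0|\,n^{1/d}$.

Take $G$, $a$ and $B$ from Lemma~\ref{lem:layout}. The graph $G^*$ is
a subdivision of $H$, and its domain has size $s$ with
$n\le s\le(1+2\Delta)Bn$. Give each gadget $(u_1,u_2,u_3)$, and both
of its inner elements, the address $a(u_1)$. Each point of $Q^d$ is
then the address of at most $(1+\Delta)B$ objects. We construct two
groups of legal columns for $G^*$.

\smallskip
\emph{Address columns.} For each position $p\in[d]$ and each column of
$Q$, color each $v\in V$ by the entry of the row $a(v)_p\in Q$ in that
column. If a gadget $e$ has $\dir(e)\ne p$, its base elements all
receive one color, and we give its inner elements the same color. If
$\dir(e)=p$, we put $e$ in any allowed state. These columns are legal
by Lemma~\ref{lem:extend}.

Let $t$ be a triple that no address column kills. Let $I\subseteq[d]$
consist of the positions $\dir(e)$ for the gadgets $e\in\supp(t)$, so
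that $|I|\le3$. For $p\notin I$, the columns belonging to position $p$
spell out the row $a(t_i)_p$ of $Q$ on each entry $t_i$. Since $Q$ is
a local SUSP and $t$ survives, we have $a(t_1)_p=a(t_2)_p=a(t_3)_p$.
By Lemma~\ref{lem:layout}(ii), it follows that the addresses of all
objects in $\supp(t)$ agree outside $I$.

\smallskip
\emph{Remaining columns.} Call two distinct objects \emph{close} if
their addresses differ in at most three positions. Each object is
close to fewer than $N=(1+\Delta)Bd^3q^3$ others. We can therefore
greedily assign labels from $[N]$ so that close objects get different
labels. By the previous paragraph, every triple that survives the
address columns has distinct labels on its support.
Lemma~\ref{lem:few} gives at most $K\ln(9N)$ legal columns that kill
all surviving non-edges.

\smallskip
Let $k$ be the total number of columns. They assign a word in $[3]^k$
to each element of the domain of $G^*$, and they kill exactly the
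non-edges of $G^*$. The words are distinct. Indeed, every proper edge
of $G^*$ has three distinct entries, so $(u,v,v)$ is killed whenever
$u\ne v$, and this requires a column in which $u$ and $v$ differ. The
words thus form an $(s,k)$-puzzle $P$ with $H_P\cong G^*$. Its width
satisfies
\[
k\le\frac{d\ln q}{\ln c_0}+3K\ln q+O(1)
\le\Bigl(\frac1{\ln c_0}+\frac{3K}{d}\Bigr)\ln n+O(1),
\]
where the additive constants depend only on $c$ and $\Delta$. By
\eqref{eq:d}, we have $c^k\le n\le s$ for all sufficiently large $n$.
Since $N=O(n^{3/d})$, every step takes polynomial time. \qed
\end{proof}

\section{The Complexity of Verification}
\label{sec:hardness}

\subsection{Hardness}

We first need hard inputs for Theorem~\ref{thm:realize}. The reduction
passes through Schaefer's one-in-three satisfiability problem
\cite{sch78} in the usual way.

\begin{lemma}
\label{lem:sat}
Given a 3-CNF formula with $\mu\ge1$ clauses, one can construct in
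polynomial time a reflexive 3D graph of degree at most $4$, over a
domain of size $O(\mu)$, that has a nontrivial matching if and only if
the formula is satisfiable.
\end{lemma}

\begin{proof}
We first write a system of equations $x+y+z=1$ over the integers, with
variables in $\{0,1\}$ that may repeat. The equation $f+f+f'=1$ forces
$f=0$. For each variable $x$ of the formula, the equation
$x+\bar x+f=1$ makes $\bar x$ its negation. For each clause with
literals $x,y,z$, take fresh variables $w_1,\dots,w_4$ and the
equations
\[
\bar x+w_1+w_2=1,\qquad w_2+y+w_3=1,\qquad w_3+w_4+\bar z=1.
\]
The outer two can be solved for $w_1$ and $w_4$ exactly when
$w_2\le x$ and $w_3\le z$. So the three are solvable exactly when
$x+y+z\ge1$. The system has $M=O(\mu)$ equations, and it is solvable
if and only if the formula is satisfiable.

Index the equations by $j\in\mathbb{Z}_M$. For each $j$, take two
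elements $\alpha_j,\beta_j$ and the \emph{ring edge}
$(\beta_j,\beta_{j+1},\alpha_j)$. Take also an element $o$ for each of
the $3M$ occurrences of variables. Order the occurrences of each
variable cyclically, and let $o^+$ be the successor of $o$. If $o$
lies in equation $j$, add the two edges
\[
(o,o^+,\beta_j)\qquad\text{and}\qquad(\alpha_j,\alpha_j,o),
\]
which we call edges of that variable. Finally add all loops. The
vertices $(\alpha_j,1)$, $(\alpha_j,2)$ and $(\beta_j,3)$ have degree
four, and all other vertices have degree two.

A matching contains exactly one of the two edges at a vertex of degree
two. Hence it contains the $j$-th ring edge if and only if it omits
the loop of $\alpha_j$, and the same holds for the loops of $\beta_j$
and $\beta_{j+1}$. So it contains either all of these loops and no
ring edge, or all ring edges and none of these loops. In the same way,
for each variable it contains either all the loops of its occurrences
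and none of its edges, or the reverse. Give the variable the value $0$
or $1$, respectively.

If the matching has no ring edge, then loops cover $(\alpha_j,1)$ for
every $j$. All variables are then $0$ and the matching is trivial. If
it has all ring edges, the remaining condition is that $(\alpha_j,1)$,
$(\alpha_j,2)$ and $(\beta_j,3)$ are each covered once. This says
exactly that equation $j$ holds. So the nontrivial matchings
correspond to the solutions of the system. \qed
\end{proof}

\thmhard*

\begin{proof}
Both problems are in \coNP{} by Lemma~\ref{lem:ajx}, since $s\ge c^k$
can be tested in polynomial time for rational $c$.

Let $1<c<C$. Such a $c$ exists by Proposition~\ref{prop:local}. Given
a formula with $\mu$ clauses, construct the graph of
Lemma~\ref{lem:sat}. If necessary, add elements that lie only in their
own loops until the domain has size $n_0$. Then apply
Theorem~\ref{thm:realize} with $\Delta=4$. We obtain an $(s,k)$-puzzle
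$P$ with $c^k\le s=O(\mu)$. By Lemmas~\ref{lem:ajx}
and~\ref{lem:subdivision}, $P$ is an SUSP if and only if the formula
is unsatisfiable. This proves that both problems are \coNP-hard.

Let $A$ be a constant with $s\le A\mu$. An algorithm for $\SUSP_c$
with running time $2^{\delta s}\poly(s,k)$ would decide satisfiability
in time $2^{\delta A\mu}\poly(\mu)$. This contradicts ETH when
$\delta<\gamma/A$.

If $c>C$, then $s_{\max}(k)<c^k$ for all large $k$, which proves (ii).
\qed
\end{proof}

\corwidth*

\begin{proof}
Let $c>C$ and choose $C<c'<c$. For all but finitely many $k$ we may
reject every puzzle with $s>(c')^k$. On the other puzzles, the
algorithm of Lemma~\ref{lem:ajx} takes time $O(2^{c^k})$.

Now let $1<c<C$ and choose a rational $c'$ with $c<c'<C$. On puzzles
with $s\ge(c')^k$ we have $c^k\le s^{\ln c/\ln c'}=o(s)$. An algorithm
with running time $O(2^{c^k})$ would therefore contradict
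Theorem~\ref{thm:hard}(i) for $c'$. \qed
\end{proof}

\subsection{Unconditional Limits}

Theorem~\ref{thm:realize} also defeats two of the tests used in the
computer search, with no complexity assumption. The first test rejects
a puzzle when it finds a small subpuzzle that is not an SUSP
\cite[Section~3.6]{ajx23}. The second is the simplification procedure
of \cite{al23}. One step of that procedure chooses two coordinates
$i\ne j$ and a set $S$ such that no edge $t$ has $t_i\in S$ and
$t_j\notin S$. It then deletes the edges with $t_i\notin S$ and
$t_j\in S$. A puzzle $P$ is \emph{simplifiable} if such steps reduce
$H_P$ to its loops.

\begin{corollary}
\label{cor:unconditional}
For every $1<c<C$ there are infinitely many puzzles of capacity at
least $c$ of each of the following kinds:
\begin{enumerate}
\item[(i)] puzzles that are not SUSPs, although all of their proper
  subpuzzles are;
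\item[(ii)] SUSPs that are not simplifiable, and for which no
  simplification step deletes any edge.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:realize} to the reflexive graph over
$\mathbb{Z}_n$ with proper edges $(x,x,x+1)$. Its only nontrivial
matching is the set of all proper edges. By
Lemma~\ref{lem:subdivision}, the same holds for $H_P$. A nontrivial
matching for a proper subpuzzle would extend to a nontrivial matching
of $H_P$ that contains a loop, and there is none.

For (ii), take disjoint copies of the reflexive graph over $\{u,v\}$
with proper edges $(u,u,v)$, $(u,v,u)$ and $(v,u,u)$. Each proper edge
meets every other edge of its copy, so there is no nontrivial
matching. Theorem~\ref{thm:realize} therefore gives an SUSP $P$, and
$H_P$ has proper edges. In the original graph the three vertices of
each element have equal degrees, and subdivision preserves this. So
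for any $S$, $i$ and $j$, as many edges of $H_P$ have $t_i\in S$ as
have $t_j\in S$. If no edge has $t_i\in S$ and $t_j\notin S$, then no
edge has $t_i\notin S$ and $t_j\in S$, and nothing is deleted. \qed
\end{proof}

\section{An Upper Bound on the SUSP Capacity}
\label{sec:upper}

A \emph{tricolored sum-free set} in an abelian group is an indexed
family of triples $(x_1^\nu,x_2^\nu,x_3^\nu)$ such that
$x_1^{\nu_1}+x_2^{\nu_2}+x_3^{\nu_3}=0$ if and only if
$\nu_1=\nu_2=\nu_3$. We use two known results.

\begin{lemma}[{\cite[Section 4]{bccgnsu17}}]
\label{lem:sumfree}
A tricolored sum-free set in $\mathbb{Z}_2^{r}$ has at most
$3\,(3/2^{2/3})^{r}$ members.
\end{lemma}

\begin{lemma}[\cite{beh46}]
\label{lem:behrend}
There is a set $D\subseteq[r]$ of size $r^{1-o(1)}$ in which
$\delta_1+\delta_3=2\delta_2$ implies $\delta_1=\delta_2=\delta_3$.
\end{lemma}

\thmupper*

\begin{proof}
Let $1<c<C$. By Proposition~\ref{prop:local} and by taking powers,
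there are local SUSPs of arbitrarily large width $\ell$ and size at
least $c^\ell$. In such a puzzle, at least $c^\ell/(\ell+1)^2$ rows
share the same numbers of ones, twos and threes. Keep only these rows.
Adding $1$ to every symbol gives another local SUSP, because the new
load of $(u,v,w)$ is the old load of $(v,w,u)$. The product of the
three cyclic shifts is a local SUSP $P$ of width $3\ell$ and size at
least $c^{3\ell}/(\ell+1)^6$. Each of its rows contains each symbol
exactly $\ell$ times.

We work in the group $(\mathbb{Z}_2^2)^{3\ell}$. Let $n=3^\ell$. For
$u\in P$ and $i\in[3]$, there are exactly $n$ vectors that are nonzero
precisely at the positions where $u$ has symbol $i$. List them as
$y_i^u(1),\dots,y_i^u(n)$. Take $D\subseteq[n/3]$ from
Lemma~\ref{lem:behrend}. For
$\nu=(u,\alpha,\delta)\in P\times[n/3]\times D$, define
\begin{align*}
x_1^\nu&=y_2^u(\alpha+\delta)+y_3^u(\alpha+2\delta),\\
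x_2^\nu&=y_1^u(\alpha)+y_3^u(\alpha+2\delta),\\
x_3^\nu&=y_1^u(\alpha)+y_2^u(\alpha+\delta).
\end{align*}
These three vectors sum to zero, and $x_i^\nu$ vanishes precisely
where $u$ has symbol $i$.

Suppose that $x_1^{\nu_1}+x_2^{\nu_2}+x_3^{\nu_3}=0$, where
$\nu_i=(u_i,\alpha_i,\delta_i)$. At no position can exactly two of the
three summands vanish. So no column of $P$ kills $(u_1,u_2,u_3)$, and
hence $u_1=u_2=u_3$. Comparing the summands at the positions where
this row has symbol $1$, $2$ and $3$ gives, respectively,
\[
\alpha_2=\alpha_3,\qquad
\alpha_1+\delta_1=\alpha_3+\delta_3,\qquad
\alpha_1+2\delta_1=\alpha_2+2\delta_2.
\]
It follows that $\delta_1+\delta_3=2\delta_2$. The $\delta_i$ are
therefore equal, and then so are the $\alpha_i$. We have constructed a
tricolored sum-free set in $\mathbb{Z}_2^{6\ell}$, and
Lemma~\ref{lem:sumfree} gives
\[
\frac{c^{3\ell}}{(\ell+1)^6}\cdot 9^{\ell-o(\ell)}
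\le3\Bigl(\frac{729}{16}\Bigr)^{\ell}.
\]
Letting $\ell\to\infty$ shows that $c^3\le81/16$. Hence
$C\le(3/2)^{4/3}$.

As explained in Section~\ref{sec:prelim}, each of the bounds in
question is at least $W(C)$, and
\[
W(C)\ge\min_{m\ge3}\frac{\log(16m^3/81)}{\log(m-1)}.
\]
For $m=3,4,5$ the ratio exceeds $2.41$, $2.3092$ and $2.312$,
respectively. The function $3\ln m-2.309\ln(m-1)$ is increasing for
$m\ge5$, so the ratio exceeds $2.309$ for all larger $m$ as well. \qed
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

Up to subdivision, puzzles of any fixed capacity below $C$ realize all
large reflexive 3D graphs of bounded degree, with only a constant
factor increase in size. It follows that SUSP verification is
\coNP-complete even for such puzzles, and that under ETH it needs time
exponential in the number of rows. Unless $\mathsf{P}=\NP$, a search
that verifies its candidates in polynomial time must therefore miss
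some SUSPs of nearly optimal capacity, as the search of \cite{al23}
does.

Missing those puzzles need not reduce the largest size that can be
found. Anderson and Le conjecture that whenever an $(s,k)$-SUSP
exists, so does a simplifiable one, and our results do not decide
this. We also leave open the complexity of verification at capacity
exactly $C$, and the complexity of verifying uniquely solvable puzzles
that are not required to be strong, for which our gadget does not
work. The main remaining question is the value of $C$, and in
particular whether it exceeds $1.668$.

\begin{thebibliography}{99}

\bibitem{asu13}
N.~Alon, A.~Shpilka, and C.~Umans.
On sunflowers and matrix multiplication.
\emph{Computational Complexity}, 22(2):219--243, 2013.

\bibitem{abz26}
A.~Amanov, M.~van~den Berg, and J.~Zuiddam.
Multiplying matrices via polynomials: exposition and barriers.
arXiv:2610.30054, 2026.

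\bibitem{ajx20}
M.~Anderson, Z.~Ji, and A.~Y. Xu.
Matrix multiplication: Verifying strong uniquely solvable puzzles.
In \emph{Proc.\ SAT}, 2020.

\bibitem{ajx23}
M.~Anderson, Z.~Ji, and A.~Y. Xu.
Matrix multiplication: Verifying strong uniquely solvable puzzles
(full version). arXiv:2301.00074, 2023.

\bibitem{al23}
M.~Anderson and V.~Le.
Efficiently-verifiable strong uniquely solvable puzzles and matrix
multiplication. arXiv:2307.06463, 2023.

\bibitem{beh46}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical
progression. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, 32:331--332, 1946.

\bibitem{ben65}
V.~E. Bene\v{s}.
\emph{Mathematical Theory of Connecting Networks and Telephone
Traffic}. Academic Press, 1965.

\bibitem{bccgnsu17}
J.~Blasiak, T.~Church, H.~Cohn, J.~A. Grochow, E.~Naslund,
W.~F. Sawin, and C.~Umans.
On cap sets and the group-theoretic approach to matrix multiplication.
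\emph{Discrete Analysis}, 2017:3. arXiv:1605.06702.

\bibitem{cksu05}
H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans.
Group-theoretic algorithms for matrix multiplication.
In \emph{Proc.\ FOCS}, pages 379--388, 2005. arXiv:math/0511460.

\bibitem{cu03}
H.~Cohn and C.~Umans.
A group-theoretic approach to fast matrix multiplication.
In \emph{Proc.\ FOCS}, pages 438--449, 2003.

\bibitem{cw90}
D.~Coppersmith and S.~Winograd.
Matrix multiplication via arithmetic progressions.
\emph{J.\ Symbolic Computation}, 9(3):251--280, 1990.

\bibitem{clp17}
E.~Croot, V.~F. Lev, and P.~P. Pach.
Progression-free sets in $\mathbb{Z}_4^n$ are exponentially small.
\emph{Annals of Mathematics}, 185(1):331--337, 2017.

\bibitem{dek26}
E.~Dupont, M.~Eisenberger, B.~Kozlovskii, A.~Mehrabian,
F.~J.~R. Ruiz, A.~See, R.~Zhou, J.~Alman, V.~Vassilevska Williams, and
M.~Balog.
Improving the matrix multiplication exponent with modern optimization
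and AlphaEvolve. arXiv:2608.16884, 2026.

\bibitem{eg17}
J.~S. Ellenberg and D.~Gijswijt.
On large subsets of $\mathbb{F}_q^n$ with no three-term arithmetic
progression. \emph{Annals of Mathematics}, 185(1):339--343, 2017.

\bibitem{ipz01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J.\ Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{ks73}
D.~J. Kleitman and J.~Spencer.
Families of $k$-independent sets.
\emph{Discrete Mathematics}, 6:255--262, 1973.

\bibitem{nss95}
M.~Naor, L.~J. Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization.
In \emph{Proc.\ FOCS}, pages 182--191, 1995.

\bibitem{oai26}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, \url{https://github.com/openai/math}, October 2026.

\bibitem{sch78}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proc.\ STOC}, pages 216--226, 1978.

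\bibitem{str69}
V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numerische Mathematik}, 13:354--356, 1969.

\bibitem{un96}
N.~Ueda and T.~Nagao.
NP-completeness results for NONOGRAM via parsimonious reductions.
Technical Report TR96-0008, Tokyo Institute of Technology, 1996.

\bibitem{ys03}
T.~Yato and T.~Seta.
Complexity and completeness of finding another solution and its
application to puzzles.
\emph{IEICE Trans.\ Fundamentals}, E86-A(5):1052--1060, 2003.

\end{thebibliography}

\end{document}
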